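\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}

\title[Reconstruction with the largest chord-arc constant]{Reconstruction of manifolds from intrinsic distances with the largest chord-arc constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semidefinite program of Puchkin, Spokoiny, Stepanov and Trevisan embeds a manifold by minimizing the relative error of distances below $\eps$, while keeping every chord at least $c$ times the intrinsic distance. We ask how large $c$ may be. The threshold is the reciprocal $c_*$ of the least bi-Lipschitz distortion of the manifold in Hilbert space: the optimal error has order $\eps^2$ for $c<c_*$ and stays away from zero for $c>c_*$. In particular, the least distortion is approached by smooth isometric embeddings. At $c=c_*$ the error is both $O(\eps^{1/2})$ and $O(\eps^{2/3-Ac_*})$, where $A$ depends only on the dimension. The number $2/3$ is optimal: for every small $c_*$ we construct a smooth closed surface with error at least of order $\eps^{2/3}$, all of whose least distortion embeddings are singular. One of the tools is a version of Nash's approximation theorem that is uniform over all short maps, proved by spacelike mean curvature flow.
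\end{abstract}

\maketitle

\section{Introduction}

Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $m$, with geodesic distance $d$. In~\cite{PSST} an embedding of $M$ is recovered from sampled values of $d$ by minimizing the local error
\[
F_\eps(f):=\sup\left\{\left|\frac{|f(x)-f(y)|^2}{d(x,y)^2}-1\right|\colon 0<d(x,y)\le\eps\right\}
\]
under the chord-arc constraint
\begin{equation}\label{eq_ca}
|f(x)-f(y)|\ge c\,d(x,y)\quad\text{for all }x,y\in M.
\end{equation}
The parameter $c$, called $C_2$ there, keeps the output from crumpling. The larger it is, the better the guarantee on long distances. The minimization is carried out by a semidefinite program with no bound on the rank of the Gram matrix. As the sample becomes dense, its value therefore tends to
\[
E(\eps,c):=\inf\left\{F_\eps(f)\colon f\colon M\to\ell^2\text{ satisfies~\eqref{eq_ca}}\right\}.
\]
It is shown in~\cite{PSST} that the error is $O(\eps)$ if $M$ is a submanifold of $\R^n$ whose inclusion satisfies~\eqref{eq_ca}. However, the program never sees this inclusion, so the range of admissible $c$ must be intrinsic. We ask what this range is, and what happens at its end.

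There is an evident obstruction. Let $c_*=c_*(M)$ be the largest $c$ for which some $1$-Lipschitz map $M\to\ell^2$ satisfies~\eqref{eq_ca}. Thus $1/c_*$ is the Euclidean distortion of the metric space $M$, and $E(\eps,c)$ cannot tend to zero if $c>c_*$. The maps that define $c_*$ may be singular and may shrink short distances by a fixed factor. The question is whether smoothness and isometry cost anything in distortion.

\subsection*{Existing results and methods}
The Euclidean distortion of a finite metric space is computed by the semidefinite program of Linial, London and Rabinovich~\cite{LLR}. For flat tori one can average over translations as in~\cite{AMM}. This is used in~\cite{HLVZ} to show that some least distortion embedding of a flat torus is a trigonometric polynomial. The chord-arc constant of a submanifold is the reciprocal of Gromov's distortion~\cite{GromovMS}, which is usually optimized with the intrinsic metric left free, see e.g.~\cite{BSZ}. We know of no comparison of the two distortions for a general fixed metric, apart from the trivial inequality.

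If $f$ is smooth and strictly decreases lengths, then Nash's theorem~\cite{Nash} supplies extra coordinates that make it isometric, and these only increase chords. Gromov~\cite{GromovCC} showed that, in sufficiently high dimension, such an $f$ is within $\tau$ of an isometric immersion with curvature $O(1/\tau)$ as $\tau\to0$. How small $\tau$ must be depends on $f$. This does not settle our question. A bi-Lipschitz map gives no control of curvature or reach~\cite{EW}, and mollifying it at scale $r$ may destroy~\eqref{eq_ca} at distances of order $r$, however small $r$ is.

\subsection*{Our contribution}
We prove that $c_*$ is the threshold for every $M$. More precisely, there are smooth isometric embeddings of $M$ with curvature at most $1/\tau$ and chord-arc constant at least $c_*-C\tau^\gamma$, where $\gamma=\max\{2/3,\,1-Ac_*\}$ and $A$ depends only on $m$. We also construct manifolds, in every dimension $m\ge2$ and with any sufficiently small $c_*$, for which a loss of order $\tau$ is unavoidable. On them the error at the threshold is at least of order $\eps^{2/3}$, so the bound $O(\eps)$ of~\cite{PSST} fails there. Our exponents are thus sharp in the limit $c_*\to0$. For a fixed value of $c_*$ we do not determine the best exponent.

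Along the way we make Gromov's estimate uniform, at the price of a bounded number of extra coordinates: \emph{every} $1$-Lipschitz map is within $C\tau$ of an isometric immersion with curvature at most $1/\tau$, and $C$ does not depend on the map.

\subsection*{Plan of the paper}
Section~\ref{sec_not} fixes the notation. The threshold is found in Section~\ref{sec_thr} (Theorem~\ref{th_main}). Section~\ref{sec_flow} contains the uniform approximation result (Theorem~\ref{th_flow}), and Section~\ref{sec_ex} the examples (Theorem~\ref{th_ex}). The appendix records a quantitative form of Nash's theorem.

\section{Notation and preliminaries}\label{sec_not}

The letter $A$ stands for constants depending only on $m$, while $C$ may depend on $M$. Both may change from line to line. A parameter is \emph{small} if it is below a positive constant depending on $M$. We write $d$ for $d(x,y)$ when the points are clear, $e$ for the Euclidean metric, and $a\wedge b$ for $\min\{a,b\}$.

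A map is \emph{short} if it is $1$-Lipschitz. A short map $M\to\ell^2$ satisfying~\eqref{eq_ca} with $c=c_*$ is \emph{optimal}. Optimal maps exist, since the kernels $(f(x)-f(x_0))\cdot(f(y)-f(x_0))$ of short maps are equicontinuous.

A smooth map $u$ is \emph{isometric} if $u^*e=g$. Its \emph{curvature} $\curv u$ is the supremum of $|(u\circ x)''|$ over unit speed geodesics $x(\cdot)$. A unit speed curve $y\colon[0,d]\to\ell^2$ has $|y(d)-y(0)|^2=d^2-\frac12\iint|y'(s)-y'(t)|^2\,ds\,dt$. Hence
\begin{equation}\label{eq_chord}
1-\frac{d^2}{12\tau^2}\le\frac{|u(x)-u(y)|^2}{d^2}\le1\quad\text{if }\curv u\le\frac1\tau.
\end{equation}

If $v$ is smooth, $h:=g-v^*e$ is positive definite and $T$ is isometric for $h$, then $v\oplus T$ is isometric for $g$. To estimate its curvature we use that, along any curve $x(\cdot)$,
\begin{equation}\label{eq_acc}
|(T\circ x)''|\le(\curv T)\,|\dot x|_h^2+|\nabla^h_{\dot x}\dot x|_h .
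\end{equation}
We say that $h$ has \emph{$\Lambda$-bounded geometry at scale $\tau$} if every point is the center of a coordinate ball of radius $\tau$ on which $\Lambda^{-1}e\le h\le\Lambda e$ and $|\partial^kh|\le\Lambda\tau^{-k}$ for $1\le k\le3$.

Finally, we justify the interpretation of $E$. Restriction shows that the values of the program of~\cite{PSST} on an increasing sequence of samples with dense union increase and do not exceed $E(\eps,c)$. Conversely, place the first point at the origin. Chains of $\eps$-close sample points bound each entry of the optimal Gram matrices, so a subsequence converges entrywise. The limit defines a locally Lipschitz map into $\ell^2$, and its continuous extension to $M$ gives the opposite inequality.

\section{The threshold}\label{sec_thr}

This section is devoted to the following result.

\begin{theorem}\label{th_main}
There is an $A=A(m)$ such that, with $\gamma:=\max\{2/3,\,1-Ac_*\}$, the following holds for all small $\tau$ and $\eps$.
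\begin{itemize}
\item[(i)] There is a smooth isometric embedding $u\colon M\to\R^n$, $n=n(M,\tau)$, with $\curv u\le1/\tau$ and
\[
|u(x)-u(y)|\ge(c_*-C\tau^\gamma)\,d(x,y)\quad\text{for all }x,y\in M.
\]
\item[(ii)] If $0<c<c_*$, then
\[
C^{-1}\eps^2\le E(\eps,c)\le C(c_*-c)^{-2/\gamma}\eps^2 .
\]
\item[(iii)] If $c_*\le c\le1$, then
\[
0\le E(\eps,c)-\left(c^2/c_*^2-1\right)\le C\eps^{2\gamma/(2+\gamma)} .
\]
\end{itemize}
\end{theorem}

\begin{remark}
By (i), the Euclidean distortion of $M$ equals the infimum of Gromov's distortion over its smooth isometric embeddings. In particular, for each $c<c_*$ some isometric copy of $M$ in a finite-dimensional space satisfies the hypotheses of~\cite{PSST} with $C_2=c$.
\end{remark}

\begin{remark}
The embedding in (i) has reach at least $\tau/C$. Indeed, the distance from $u(y)$ to the tangent space at $u(x)$ is at most $d^2/(2\tau)\le C|u(x)-u(y)|^2/\tau$, and one applies~\cite[Theorem~4.18]{Federer}.
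\end{remark}

\begin{remark}
The exponent in (iii) is at least $1/2$ and at least $2/3-Ac_*$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th_main}]
We first build immersions that violate~\eqref{eq_ca} mainly at distances of order $\tau$. Lemma~\ref{lm_mix} then repairs the violation by mixing different values of $\tau$.

{\em Step 1}. We begin with the lower bounds. Let $F_\eps(f)=\delta$. Then $f$ is $\sqrt{1+\delta}$-Lipschitz, so~\eqref{eq_ca} implies $c\le c_*\sqrt{1+\delta}$. This is the lower bound in (iii).

Now suppose $\delta\le1/2$ and $f(x_0)=0$, and let $x$ maximize $|f|$. Let $x$ be the midpoint of a minimizing geodesic of length $\eps$ with ends $y,z$. By the parallelogram law, $p:=f(y)+f(z)-2f(x)$ satisfies $|p|^2\le2\delta\eps^2$. Therefore
\[
0\ge|f(y)|^2+|f(z)|^2-2|f(x)|^2\ge2f(x)\cdot p+(1-\delta)\eps^2/2\ge-C\eps\sqrt\delta+\eps^2/4 .
\]
This is the lower bound in (ii). It also shows that $c_*<1$.

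{\em Step 2}. Lemma~\ref{lm_avg} gives the hypothesis of Lemma~\ref{lm_mix} with $p=2$, $\alpha=2/3$ and $B$ as small as we wish. Taking $\beta=1$ there proves (i) with exponent $2/3$.

{\em Step 3}. Let $f$ be optimal. Its projection to sufficiently many coordinates is short and within $\tau$ of $f$. Theorem~\ref{th_flow}, applied to this projection, gives an isometric $u_\tau$ with $\curv u_\tau\le1/\tau$ and
\[
|u_\tau(x)-u_\tau(y)|\ge(c_*-C\tau)d-A'\tau,
\]
where $A'=A'(m)\ge1$. Hence~\eqref{eq_hyp} holds with $p=\alpha=1$ and $B=2A'c_*$. Put $\beta:=1-7B$. Only the case $\beta>2/3$ needs attention. In that case $c_*<1/42$, and~\eqref{eq_B} follows from $2^{7B}-1\ge7B\log2$. This proves (i) with $A=14A'$.

{\em Step 4}. For (ii), use (i) with $\tau=(c_*-c)^{1/\gamma}/C$, together with~\eqref{eq_chord}. For (iii), multiply $u$ by $\lambda:=c/(c_*-C\tau^\gamma)\ge1$. Then $\lambda u$ satisfies~\eqref{eq_ca}, and
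\[
F_\eps(\lambda u)\le\lambda^2-1+\eps^2/\tau^2\le c^2/c_*^2-1+C\tau^\gamma+\eps^2/\tau^2 .
\]
It remains to take $\tau=\eps^{2/(2+\gamma)}$.
\end{proof}

We now supply the two lemmata.

\begin{lemma}\label{lm_mix}
Let $0<\beta<p$, $0<\alpha\ne\beta$ and $\lambda:=\sqrt{1-c_*^2}$. Suppose that for every small $\tau$ there is an isometric immersion $u_\tau$ into a Euclidean space with $\curv u_\tau\le1/\tau$ and
\begin{equation}\label{eq_hyp}
|u_\tau(x)-u_\tau(y)|^2/d^2\ge c_*^2-C\tau^\alpha-B(\tau/d)^p\quad\text{for all }x\ne y,
\end{equation}
where
\begin{equation}\label{eq_B}
B(2/\lambda)^p\le(2^{p-\beta}-1)\lambda^2/2 .
\end{equation}
Then Theorem~\ref{th_main}(i) holds with $\alpha\wedge\beta$ in place of $\gamma$.
\end{lemma}

\begin{proof}
Let the hypothesis hold for $\tau\le\tau_0$. Put $\tau_j:=2^j\tau$, and let $J$ be the last index with $\tau_J\le\tau_0$. Let $a_j:=a_02^{-\beta j}$, normalized by $\sum_{j=0}^Ja_j=1$. The map
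\[
u:=\bigoplus_{j=0}^J\sqrt{a_j}\,u_{\tau_j}
\]
is isometric, and $\curv u\le1/\tau$.

Given $x\ne y$, let $i$ be the first index in $\{0,\dots,J\}$ with $d\le\lambda\tau_i$, and let $i=J+1$ if there is none. For $i\le j\le J$, estimate~\eqref{eq_chord} gives
\[
|u_{\tau_j}(x)-u_{\tau_j}(y)|^2/d^2\ge c_*^2+\lambda^2/2.
\]
For $j<i$ we use~\eqref{eq_hyp}. If $i>0$, then $d>\lambda\tau_i/2$, and~\eqref{eq_B} yields
\[
\sum_{j<i}a_jB(\tau_j/d)^p\le a_iB(2/\lambda)^p\sum_{l\ge1}2^{-(p-\beta)l}\le a_i\lambda^2/2 .
\]
When $i\le J$ this loss is covered by the gain at the index $i$. Otherwise it is at most $a_{J+1}\le C\tau^\beta$. Finally, $\sum_ja_j\tau_j^\alpha\le C\tau^{\alpha\wedge\beta}$. So $|u(x)-u(y)|^2/d^2\ge c_*^2-C\tau^{\alpha\wedge\beta}$.
\end{proof}

The next lemma is a local form of the averaging over translations of~\cite{AMM}.

\begin{lemma}\label{lm_avg}
For every $B>0$ and all sufficiently small $\tau$ there is an isometric immersion $u_\tau$ into a Euclidean space with $\curv u_\tau\le1/\tau$ that satisfies~\eqref{eq_hyp} with $p=2$, $\alpha=2/3$ and $C=C(M,B)$.
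\end{lemma}

\begin{proof}
Regard $M$ as an isometric submanifold of some $\R^q$, with nearest point projection $\pi$. Let $f$ be optimal, $f(x_0)=0$. Put $\Phi:=\chi\cdot(f\circ\pi)$, where $\chi$ is a cutoff equal to $1$ near $M$. The local Lipschitz constant of $\Phi$ at $y$ is at most $1+C\dist(y,M)$, and at most $C$. For small $z$, the map $x\mapsto\pi(x+z)$ is a $(1+C|z|)$-bi-Lipschitz diffeomorphism of $M$. Hence, for $x,y\in M$ and all $z\in\R^q$,
\begin{equation}\label{eq_transl}
(c_*^2-C|z|)d^2\le|\Phi(x+z)-\Phi(y+z)|^2\le(1+C|z|)d^2 .
\end{equation}

Let $R$ be small and $r:=\sigma R^{3/2}$, with $\sigma\in(0,1)$ to be fixed. The constants below do not depend on $\sigma$. Let $\phi_r$ be a standard mollifier of radius $r$. Let $p_R$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2/R^2})$, so that $|\partial^kp_R|\le CR^{-k}p_R$ for $k\le3$. The map
\[
x\mapsto\big(\Phi(x+z+z')\big)_{z,z'}\in L^2\big(p_R(z)\phi_r(z')\,dz\,dz';\ell^2\big)
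\]
splits orthogonally as $v\oplus w$, where $v(x)=(\Phi_r(x+z))_z$ and $\Phi_r:=\Phi*\phi_r$. Here $v$ is smooth, $|\nabla^2v|\le C/r$ and $|w|\le Cr$. By~\eqref{eq_transl},
\begin{equation}\label{eq_vw}
(c_*^2-CR)d^2\le|v(x)-v(y)|^2+|w(x)-w(y)|^2\le(1+CR)d^2 .
\end{equation}
We will replace $w$ by a smooth map with almost as large chords.

Let $h:=(1+C'R)g-v^*e$, with $C'$ large. It is the restriction to $M$ of
\[
H:=C'Re+p_R*(e-\Phi_r^*e).
\]
For a unit vector $\xi\in\R^q$, the function $b:=1-|d\Phi_r(\xi)|^2$ satisfies $|b|\le b+C(\dist(\cdot,M)+R)$. So for large $C'$ we have $H(\xi,\xi)\ge R+p_R*|b|$ at points of $M$. Differentiating $p_R$ then gives $|\partial^kH(\xi,\xi)|\le CR^{-k}H(\xi,\xi)$ at these points. As $Re\le H\le2e$, any vector of length $O(|\xi|)$ has $H$-length $O(R^{-1/2}|\xi|_H)$. Therefore, in a fixed finite atlas of $M$,
\begin{equation}\label{eq_h}
Rg\le h\le2g,\qquad|\partial^kh(\xi,\xi)|\le CR^{-k}h(\xi,\xi)\quad(k\le3).
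\end{equation}
The finite-dimensional projections of $v$ converge to it in $C^4$. Moving the remainder into $w$, we may thus assume that $v$ has finite-dimensional range and keep all these estimates.

By~\eqref{eq_h}, $h$ is comparable to $h(x)$ on the coordinate ball of radius $R$ about $x$. A linear change of coordinates that makes $h(x)$ standard shows that $h$ has $C$-bounded geometry at scale $R^{3/2}/C$. Lemma~\ref{lm_nash} gives a map $T$, isometric for $h$, with
\[
\curv T\le CR^{-3/2},\qquad|T(x)-T(y)|\ge\big(d_h(x,y)\wedge R^{3/2}\big)/C .
\]
Along a unit speed $g$-geodesic, \eqref{eq_h} gives
\[
h(\nabla^h_{\dot x}\dot x,\zeta)=(\nabla^g_{\dot x}h)(\dot x,\zeta)-\tfrac12(\nabla^g_\zeta h)(\dot x,\dot x)\le CR^{-3/2}|\zeta|_h.
\]
So by~\eqref{eq_acc} the isometric map $u:=(1+C'R)^{-1/2}(v\oplus T)$ has $\curv u\le C/r=:1/\tau$.

The upper bound in~\eqref{eq_vw} shows that $w$ is short for $h$. Hence $|w(x)-w(y)|\le d_h(x,y)\wedge Cr$. If $d_h(x,y)\ge C''r$ with $C''$ large, and $\sigma$ is small, then $|T(x)-T(y)|\ge|w(x)-w(y)|$. Otherwise~\eqref{eq_chord} gives $|T(x)-T(y)|^2\ge d_h(x,y)^2-Cr^4/R^3$. In both cases~\eqref{eq_vw} implies
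\[
|u(x)-u(y)|^2\ge(c_*^2-CR)d^2-C\sigma^2\tau^2 .
\]
Fix $\sigma$ with $C\sigma^2\le B$. Then $R$ is a constant multiple of $\tau^{2/3}$.
\end{proof}

\section{How to make a short map isometric}\label{sec_flow}

To complete a short map $f$ by Nash's theorem, one needs the defect $h=g-f^*e$ to have bounded geometry. The difficulty is that $h$ may be tiny in some directions and of order one in others. But $h$ is also the metric induced on the graph of $f$ by the indefinite metric $g-e$. The mean curvature flow of this graph smooths $f$ in the geometry of $h$ itself, which is what is needed. Estimates for spacelike flows of the kind used below go back to Ecker~\cite{Ecker}; for higher codimension see~\cite{LS,LL}.

\begin{theorem}\label{th_flow}
There are $A,q$ depending only on $m$, and $K$ depending only on $M$, with the following property. For every $n$, every short map $f\colon M\to\R^n$ and every small $\tau$ there is a smooth isometric immersion $u\colon M\to\R^n\times\R^q$ such that
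\[
\curv u\le1/\tau,\qquad\big|u-((1-K\tau)f,0)\big|\le A\tau .
\]
\end{theorem}

\begin{remark}
Translating so that $f(x_0)=0$, we get $|u-(f,0)|\le C\tau$. The order is optimal already for constant $f$, since a closed manifold immersed in a ball of radius $\rho$ has curvature at least $1/\rho$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th_flow}]
After renaming $\tau$, it suffices to get $\curv u\le A/\tau$. Put $\delta:=K\tau$, with $K$ large. The constants $C$ below do not depend on $K$, $n$ or $f$. Choose a smooth $f_0$ with $f_0^*e\le(1-\delta)g$ and $|f_0-(1-\delta)f|\le\tau$. Solve the parabolic system
\[
\partial_tf_t=h^{ij}\nabla^g_i\nabla^g_jf_t,\qquad h=g-f_t^*e .
\]
The graph of $f_t$ is spacelike in $M\times\R^n$ with the metric $G:=g-e$. After a tangential reparametrization, which we use from now on, it moves with velocity $H=\tr_h\II$, where $\II$ is its second fundamental form.

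On the normal bundle $\langle\cdot,\cdot\rangle:=-G$ is positive definite. Tensors are measured using this product and $h$. Put
\[
w:=\tr_hg=m+|df_t|_h^2 .
\]
By the singular value decomposition of $df_t$, the projection to $TM$ of a unit tangent or unit normal vector has $g$-length at most $\sqrt w$. This projection has rank $m$. So the curvature tensor $\bar R$ of $G$, which comes from $M$, satisfies
\begin{equation}\label{eq_amb}
|\bar\nabla^k\bar R|\le Cw^{2+k/2}\quad(k\le4).
\end{equation}

{\em Step 1}. We bound $w$. In an orthonormal frame $\partial_th_{ij}=2\langle H,\II_{ij}\rangle$, and the Gauss equation reads
\[
\Ric_{ij}=\sum_k\langle\II_{ik},\II_{jk}\rangle-\langle H,\II_{ij}\rangle+O(w^2).
\]
Thus $\partial_th+2\Ric\ge-Cw^2h$. The coordinates of $f_t$ solve the heat equation of $h$, so Bochner's formula gives $(\partial_t-\Delta)w\le Cw^3$. Initially $w\le m/\delta$. For large $K$ the maximum principle yields
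\begin{equation}\label{eq_w}
w\le2m/(K\tau)\quad\text{for }t\le\tau^2,
\end{equation}
as long as the flow exists. Enlarging $K$, we get from~\eqref{eq_amb} that $|\bar\nabla^k\bar R|\le\tau^{-2-k}$ for $k\le4$.

{\em Step 2}. We bound the curvature. Simons' identity has the usual form
\[
(\nabla_t-\Delta)\II=\II*\II*\II+\bar R*\II+\bar\nabla\bar R,
\]
where each term on the right stands for a sum of contractions. Since the normal bundle is timelike, the quartic terms in the equation for $|\II|^2$ have the sign opposite to the Riemannian case~\cite{LS,LL}. Discarding the gradient and commutator terms, we have
\[
(\partial_t-\Delta)|\II|^2\le-2\sum_{i,j,k,l}\langle\II_{ij},\II_{kl}\rangle^2+A|\bar R||\II|^2+A|\bar\nabla\bar R||\II| .
\]
The sum is at least $\sum_{i,j}|\II_{ij}|^4\ge|\II|^4/m^2$. So the right-hand side is at most $-|\II|^4/m^2+A\tau^{-4}$, and $|\II|^2\le A/t$ for $t\le\tau^2$. With $w$ and $\II$ bounded, the standard interior derivative estimates apply, and the flow exists up to $t=\tau^2$. At that time they give
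\begin{equation}\label{eq_II}
|\nabla^k\II|\le A\tau^{-1-k}\quad(k\le3).
\end{equation}
These estimates involve only contractions of the tensors above, so $A$ is independent of $n$. By the Gauss equation, $|\nabla^k\mathrm{Rm}_h|\le A\tau^{-2-k}$ for $k\le3$.

{\em Step 3}. We bound the displacement. Fix $z\in M$ and restrict to the graph the function
\[
\Theta(x,y,t):=\big(1-\delta+\delta t/\tau^2\big)\,d(x,z)^2-|y-f_0(z)|^2 .
\]
At $t=0$ it is nonnegative. By Hessian comparison, $\Hess_gd^2\le(2+Cd^2)g$ in the barrier sense, so $\Hess_G\Theta\le2G+Cd^2g$. By~\eqref{eq_w}, for large $K$,
\[
(\partial_t-\Delta)\Theta=\delta\tau^{-2}d^2-\tr_h\Hess_G\Theta\ge(K/\tau-Cw)d^2-2m\ge-2m .
\]
Hence $\Theta\ge-2mt$ on the graph. At $x=z$ this says that $|f_t(z)-f_0(z)|^2\le2mt$.

{\em Step 4}. Let $v:=f_{\tau^2}$ and $h=g-v^*e$. We bound the injectivity radius of $h$. Fix $z$, and now restrict to the graph $\Theta(x,y):=d(x,z)^2-|y-v(z)|^2$. On the $h$-ball of radius $\tau$ about $z$, \eqref{eq_w} gives $d(x,z)^2\le2m\tau/K$. So $\Theta$ is smooth there. The restriction of $\Hess_G\Theta$ differs from $2h$ by at most $Cd^2w\le1/2$ in operator norm.

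Moreover $G(\bar\nabla\Theta,\bar\nabla\Theta)=4\Theta\ge0$ on the graph, so the normal part of $\bar\nabla\Theta$ is no longer than its tangential part $\nabla\Theta$. Therefore
\[
|\Hess_h\Theta-2h|\le1/2+A\tau^{-1}|\nabla\Theta| .
\]
Along a unit speed $h$-geodesic from $z$ this gives $|\nabla\Theta|\le3s$ and $\Theta''\ge1$ for $s\le\tau/(6A)$. So $\Theta>0$ for these $s>0$, and there is no geodesic loop of such length. By Klingenberg's lemma and Step~2, the injectivity radius is at least $\tau/A$. Using normal coordinates~\cite{Eichhorn}, we see that $h$ has $A$-bounded geometry at scale $\tau/A$.

{\em Step 5}. Lemma~\ref{lm_nash} gives a map $T\colon M\to\R^q$, isometric for $h$, with $|T|\le A\tau$ and $\curv T\le A/\tau$. Then $u:=v\oplus T$ is isometric, and by Step~3 it is as close to $((1-\delta)f,0)$ as required. If $x(\cdot)$ is a unit speed $g$-geodesic, its lift to the graph has acceleration
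\[
(0,(v\circ x)'')=\nabla^h_{\dot x}\dot x+\II(\dot x,\dot x).
\]
Taking the $G$-square of both sides and using $|\dot x|_h\le1$ and~\eqref{eq_II}, we obtain
\[
|(v\circ x)''|^2+|\nabla^h_{\dot x}\dot x|_h^2=|\II(\dot x,\dot x)|^2\le A\tau^{-2}.
\]
By~\eqref{eq_acc}, $\curv u\le A/\tau$.
\end{proof}

\section{Manifolds with no smooth optimal map}\label{sec_ex}

We show here that the threshold need not be attained by a smooth map, and that the exponents of Theorem~\ref{th_main} are sharp as $c_*\to0$.

\begin{theorem}\label{th_ex}
There is an absolute constant $D_0$ such that for all $D\ge D_0$ and $m\ge2$ there are a smooth closed $m$-manifold $M$ with $c_*=1/D$ and a number $b>0$ with the following properties.
\begin{itemize}
\item[(i)] At some point of $M$ no optimal map is differentiable.
\item[(ii)] For all small $\eps>0$ and $\eta\ge0$ one has $E(\eps,c_*-\eta)\ge b\,(\eps^{2/3}\wedge\eps^2\eta^{-2})$.
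\item[(iii)] If $\tau$ is small and an isometric map $u$ with $\curv u\le1/\tau$ satisfies~\eqref{eq_ca}, then $c\le c_*-b\tau$.
\end{itemize}
\end{theorem}

The manifold will contain a graph whose edges every optimal map must pull straight. We use the cube-connected cycles~\cite{PV}, drawn as follows. Let $k$ be large and $\omega>0$ small. Define an even function on $\Z_k$ by
\[
\psi(j):=\frac{\cos\omega(j-k/2)}{\cos(\omega k/2)},\quad0\le j\le k .
\]
Then $\psi(0)=1$ and $\psi>1$ elsewhere. With $\lambda:=2-2\cos\omega$ and $2\beta:=\lambda+2\psi(1)-2>0$,
\begin{equation}\label{eq_psi}
2\psi(j)-\psi(j+1)-\psi(j-1)+2\beta\,\mathbf 1_{j=0}\,\psi(j)=\lambda\psi(j).
\end{equation}
Let $V\subset\R^k$ consist of the points $v(t,s):=(s_j\psi(j-t))_{j\in\Z_k}$, where $t\in\Z_k$ and $s\in\{\pm1\}^{\Z_k}$. They have a common norm $R$, and $V=-V$. Join $v(t,s)$ to $v(t\pm1,s)$ by \emph{short edges}, of common length $a$. Join it by a \emph{long edge}, of length $2$, to the point obtained by changing the sign $s_t$. Let $\Gamma$ be the union of these segments.

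By~\eqref{eq_psi} the circulant matrix $(\psi(j-t))$ is invertible, so for fixed $s$ the points $v(t,s)$ are linearly independent. It follows that $\Gamma$ is an embedded cubic graph. Let $e_0,e_+,e_-$ be the unit directions of the long edge and the two short edges at a vertex $v$. Then~\eqref{eq_psi} says that
\begin{equation}\label{eq_bal}
a(e_++e_-)=-2\beta e_0-\lambda v .
\end{equation}
Since $v,e_+,e_-$ are linearly independent, so are $e_0,e_+,e_-$.

\begin{proof}[Proof of Theorem~\ref{th_ex}]
It suffices to treat $m=2$. Indeed, a circle satisfies~\eqref{eq_ca} with $c=2/\pi$, so multiplying our surface by circles does not change $c_*$, and maps on the product can be restricted to the surface.

Let $M\supset\Gamma$ be the surface of Lemma~\ref{lm_surf}. It satisfies $|x-y|\le d(x,y)\le D|x-y|$, and $d(v,-v)=2DR$ for $v\in V$. So $c_*\ge1/D$. A short map satisfying~\eqref{eq_ca} does not lengthen the edges, and it keeps antipodal vertices at distance at least $2cDR$. By Lemma~\ref{lm_graph} this forces $c\le1/D$. Thus $c_*=1/D$.

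By the same lemma an optimal map is a congruence on $V$, and hence on $\Gamma$. Fix $v\in V$. The three edges have linearly dependent directions $\theta_i$ in $T_vM$, but their images have independent directions. This proves (i).

For (ii) and (iii) we show the following. If $F_\eps(f)\le\delta$ and $f$ satisfies~\eqref{eq_ca} with $c=c_*-\eta$, where $\eps,\delta>0$ and $\eta\ge0$ are small, then
\begin{equation}\label{eq_key}
(\eta+\delta)\sqrt\delta\ge\eps/C .
\end{equation}
This gives (ii) at once. It gives (iii) on taking $\delta=\eps^2/(12\tau^2)$ and letting $\eps\to0$.

Replace $f$ by $f/\sqrt{1+\delta}$. It is then short, satisfies~\eqref{eq_ca} with $c=c_*-\eta-\delta$, and has $|f(x)-f(y)|^2\ge(1-2\delta)d^2$ for $d\le\eps$. By~\eqref{eq_poinc}, the distance between the ends of any edge is reduced by at most $C(\eta+\delta)$. Let $n_i$ be the unit vectors pointing from $f(v)$ to the images of the three neighbors of $v$. By compactness and the rigidity part of Lemma~\ref{lm_graph}, their Gram matrix tends to that of $e_0,e_+,e_-$ as $\eta+\delta\to0$. Fix a relation $\sum_i\alpha_i\theta_i=0$ with $\sum_i|\alpha_i|=1$. Then $|\sum_i\alpha_in_i|\ge2b_0$ for a constant $b_0>0$.

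Starting from $v$, cut the $i$-th edge into pieces of length $\eps/2$. Let $y_{ij}$, $j\ge0$, be the increment of $f$ on the $j$-th piece, divided by $\eps/2$. The edges are minimizing geodesics, so the parallelogram law gives $|y_{i,j+1}-y_{ij}|^2\le8\delta$. Since $M$ is flat near $v$, the Gram matrices of the $y_{i0}$ and of the $\theta_i$ differ by $O(\delta)$. Hence
\[
\Big|\sum_i\alpha_iy_{ij}\Big|\le C(j+1)\sqrt\delta .
\]
So for every $j<(\delta^{-1/2}\wedge\eps^{-1})/C$ some $i$ has $|y_{ij}-n_i|\ge b_0$. As $|y_{ij}|\le1$, this implies $1-y_{ij}\cdot n_i\ge b_0^2/2$. On the other hand, $\frac\eps2\sum_j(1-y_{ij}\cdot n_i)$ is at most the reduction of the distance between the ends of the $i$-th edge. Thus $\eta+\delta\ge(\eps\delta^{-1/2}\wedge1)/C$, which is~\eqref{eq_key} because $\eta+\delta$ is small.
\end{proof}

Two lemmata remain to be proved. The first is a variant of Enflo's inequality for the cube~\cite{Enflo}. Deducing rigidity from such an inequality is Connelly's method of stresses~\cite{Connelly}.

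\begin{lemma}\label{lm_graph}
Every $y\colon V\to\ell^2$ satisfies
\begin{equation}\label{eq_poinc}
\frac\lambda4\sum_{v\in V}|y(v)-y(-v)|^2\le\sum_{vv'\ \mathrm{short}}|y(v)-y(v')|^2+\beta\sum_{vv'\ \mathrm{long}}|y(v)-y(v')|^2,
\end{equation}
with equality exactly for restrictions of affine maps. If $y$ lengthens no edge and $|y(v)-y(-v)|\ge2R$ for all $v$, then $y$ preserves all Euclidean distances.
\end{lemma}

\begin{proof}
Expand $y(v(t,s))=\sum_{I\subset\Z_k}y_I(t)\prod_{j\in I}s_j$. After division by $2^k$, the left side of~\eqref{eq_poinc} is $\lambda\sum_{|I|\text{ odd}}\sum_t|y_I(t)|^2$, and the right side is
\[
\sum_I\Big(\sum_t|y_I(t+1)-y_I(t)|^2+2\beta\sum_{t\in I}|y_I(t)|^2\Big).
\]
By~\eqref{eq_psi} and the Perron--Frobenius theorem, the form in brackets has least eigenvalue $\lambda$ for $I=\{j\}$, with simple positive eigenvector $\psi(j-\cdot)$. Its least eigenvalue is therefore strictly larger when $|I|\ge2$. This proves~\eqref{eq_poinc}, with equality exactly when $y(v)=y_0+\sum_jv_jb_j$ for some vectors $y_0,b_j$.

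Under the last hypothesis, comparison with the identity map shows that all the inequalities involved are equalities. The long edges give $|b_j|=1$. Since $|\sum_js_j\psi(j)b_j|=R$ for all signs $s$, the $b_j$ are orthogonal.
\end{proof}

\begin{lemma}\label{lm_surf}
Let $D\ge D_0$, let $k$ be large depending on $D$, and let $\omega$ be small depending on $k$. Then $\Gamma$ lies in a closed surface $M\subset\R^N$, $N>k$, whose length metric $d$ is a smooth Riemannian metric, flat near $V$, and satisfies
\[
d(x,y)\le D|x-y|,\quad\text{with equality when }y=-x\in V.
\]
\end{lemma}

\begin{proof}
We thicken $\Gamma$ to a surface with developable cone points at the vertices, and then adjust the distances by attaching thin handles. We may assume that $D\ge2\cdot10^4$, $R\ge100D$ and $\sqrt k\le R\le\sqrt k+1$. Put $L:=2DR$.

{\em Step 1}. We construct a cone at a vertex $v$. As $\omega\to0$ we have $\psi(j)=1+\omega^2j(k-j)/2+O(\omega^4)$. Hence
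\[
\lambda\sim\omega^2,\qquad2\beta\sim k\omega^2,\qquad a\sim\omega^2\sqrt{(k^3-k)/12}.
\]
Let $n$ and $e_*$ be the unit vectors along $e_+-e_-$ and $e_++e_-$. Then $n\perp e_0$. By~\eqref{eq_bal}, the vectors $e_0,e_+,e_*,e_-$ are within $O(k^{-1/2})$ of $e_0,n,-e_0,-n$. So the spherical triangle $e_0e_+e_-$ is a graph of slope $O(k^{-1/2})$ over a great circle. Its length is close to $2\pi$, and is less than $2\pi$ by linear independence. Also $e_0\cdot v=-1$, while $e_\pm\cdot v$ and $e_*\cdot v$ tend to $0$ with $\omega$. Thus $\xi\cdot v\ge-2$ at every point $\xi$ of the triangle.

Smooth the triangle so that it still passes through $e_0,e_+,e_-$ and is shorter than $2\pi$. Then bring its length to exactly $2\pi$ by adding, on a subarc, a fast oscillation of slope at most $1$ in a new coordinate. On the resulting curve $\xi\cdot v\ge-3$. The cone over this curve with apex $v$ contains the three edges and is a graph of slope at most $2$ over a plane. It is intrinsically isometric to $\R^2$.

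{\em Step 2}. We construct a closed surface $S\supset\Gamma$. Let $P\colon\R^{k+2}\to[-1,1]^k$ be the nearest point projection. Let $U$ be the open set of points $p$ such that at most one of $|p_1|,\dots,|p_k|$ is $\le1$, and
\[
|p-Pp|<1,\qquad R^2-|p|^2<7\dist(p,V).
\]
The set $U$ contains a punctured neighborhood of the apex in each cone, and the interiors of the long edges. It also contains the interior of each short edge $vv'$. Indeed, there $R^2-|p|^2=|p-v||p-v'|=O(\omega^4)$, while all other vertices are at distance at least $\psi(1)-1\ge\omega^2$ from $p$.

Join small discs of the cones by thin smooth ribbons along the edges. This gives a compact surface with smooth boundary $S_0\subset(U\cup V)\cap\R^{k+1}$, containing $\Gamma$ in its interior. Let $S\subset U\cup V$ be the boundary of the product of $S_0$ with a short interval $[0,h]$, with its corners rounded. It is smooth except at the cone points and their copies at height $h$. On $S$ we have $\big||p|-R\big|\le3$.

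Fix $\rho\in(0,1)$ so that $S$ coincides with the cones in the disjoint balls $B_{3\rho}(v)$, $v\in V$, and $d_S(p,q)\le3|p-q|$ whenever $|p-q|\le\rho$. If $p,q\in S$ are within $\rho$ of $v$ and $-v$ respectively, then
\begin{equation}\label{eq_near}
D|p-q|\ge\tfrac DR(p-q)\cdot v\ge L-\tfrac1{10}\big(|p-v|+|q+v|\big).
\end{equation}
For arbitrary $p,q\in S$, all but at most two coordinates of $Pp-Pq$ lie in $\{0,\pm2\}$. Hence
\begin{equation}\label{eq_l1}
\|Pp-Pq\|_1\le\tfrac12|p-q|^2+2|p-q| .
\end{equation}
In the other direction, $2\|Pp-Pv\|_1\ge|Pp-Pv|^2\ge|p-v|^2-4|p-v|$. So
\begin{equation}\label{eq_l1b}
(v-p)\cdot v=\tfrac12|p-v|^2+\tfrac12(R^2-|p|^2)\le\|Pp-Pv\|_1+6|p-v| .
\end{equation}

{\em Step 3}. We attach finitely many arcs to $S$, with distinct endpoints at smooth points of $S\setminus\Gamma$, and call the union $X$.

For each pair $\pm v\in V$ take three directions at mutual angles $2\pi/3$ in each of the two flat discs. For each of the nine pairs of directions attach a \emph{principal} arc of length $L-2\rho$. It joins the points at distance $\rho$ from $v$ and $-v$ in slightly perturbed directions $\theta,\theta'$. Together with the two radii it forms a \emph{principal path} of length $L$. For any tangent vectors $\xi$ at $v$ and $\zeta$ at $-v$, one of these paths has $\xi\cdot\theta\ge0.4|\xi|$ and $\zeta\cdot\theta'\ge0.4|\zeta|$.

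Put $\mu:=\rho/200$. Choose finitely many pairs $(p,q)$ in $S$ with
\begin{equation}\label{eq_aux}
|p-q|>\rho/2,\qquad|p-v|+|q+v|>\rho/10\quad\text{for all }v\in V.
\end{equation}
We require that every pair satisfying~\eqref{eq_aux} with $2\rho$ in place of $\rho$ be within $\mu/(10D)$ of a chosen pair, in the sum of the two $d_S$-distances. Join each chosen pair by an \emph{auxiliary} arc. Its length is $D|p-q|/3$ if $|p-q|\le R/5$, and $D|p-q|-\mu$ otherwise.

Every prescribed length $\ell$ is at least $D|p-q|/3$. With $\sigma:=1/100$, we realize the arc as
\[
s\mapsto\Big(1+\frac{\sigma s(\ell-s)}{R\ell}\Big)\Big(p+\frac s\ell(q-p)\Big)\ \oplus\ \frac{\kappa\ell}{2\pi}\big(e^{2\pi is/\ell}-1\big),\qquad0\le s\le\ell,
\]
where the second component lies in a new plane, one for each arc. The first component has speed at most $2\sigma$. So some $\kappa\in[0.9,1]$ makes the length equal to $\ell$.

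{\em Step 4}. We claim that the principal paths from $v$ to $-v$ are the only shortest paths between these points in $X$. Consider a simple path from $v$ to $-v$. If it uses a principal arc, its length is at least $\rho+(L-2\rho)+\rho$, with equality only for a principal path. Suppose it uses none.

Call an auxiliary arc \emph{wide} if $|p-q|>3R/2$. A subpath from $p$ to $q$ in $S$ that uses no wide arc has length at least
\begin{equation}\label{eq_cost}
\tfrac{5D}{4R}\|Pp-Pq\|_1 .
\end{equation}
For a single arc this follows from~\eqref{eq_l1}. For a path in $S$ it holds because locally $P$ changes in only one coordinate.

If our path has no wide arc, its length is therefore at least $5Dk/(2R)>L$. Two wide arcs have total length at least $3DR-2\mu>L$. Finally, suppose there is exactly one wide arc, from $p$ to $q$. The part from $v$ to $p$ is at least as long as $|p-v|$. Combining this with~\eqref{eq_cost}, with weights $1/5$ and $4/5$, and using~\eqref{eq_l1b}, we see that its length is at least
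\[
\tfrac DR\|Pp-Pv\|_1+\tfrac15|p-v|\ge\tfrac DR(v-p)\cdot v+\tfrac1{10}|p-v| .
\]
Likewise the last part has length at least $\frac DR(v+q)\cdot v+\frac1{10}|q+v|$. The arc has length at least $\frac DR(p-q)\cdot v-\mu$. By~\eqref{eq_aux} the total is at least $L+\rho/100-\mu>L$.

{\em Step 5}. We claim that
\begin{equation}\label{eq_strict}
d_X(x,y)<D|x-y|\quad\text{unless $x=y$ or $y=-x\in V$}.
\end{equation}
Let $x=\exp_v\xi$ and $y=\exp_{-v}\zeta$ with $|\xi|,|\zeta|\le\rho/5$. Since $|\rho\theta-\xi|\le\rho-\xi\cdot\theta+|\xi|^2/(2\rho)$, a suitable principal arc gives
\begin{equation}\label{eq_var}
d_X(x,y)\le L-\tfrac15\big(|x-v|+|y+v|\big).
\end{equation}
With~\eqref{eq_near} this proves the claim for such pairs. Pairs in $S$ with $|x-y|\le\rho$ are covered by the choice of $\rho$. For the remaining pairs in $S$, an auxiliary arc gives $d_X(x,y)\le D|x-y|-\mu/2$. The same arguments show that
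\begin{equation}\label{eq_half}
d_X(p,p')\le\tfrac D2|p-p'|\quad\text{if }p,p'\in S,\ |p-p'|\le R/6 .
\end{equation}

If $x,y$ lie on one arc and their parameters differ by at most $\ell/2$, the circular component gives $d_X(x,y)\le4|x-y|$. Otherwise let $p,p'$ be the ends nearest in parameter to $x,y$, at parameter distances $t,t'$. For $x\in S$ we set $p=x$ and $t=0$, and likewise for $y$. We may assume $T:=t+t'>0$. The circular components give $|x-y|\ge T/3$, so
\[
d_X(x,y)\le2T+d_X(p,p')\le6|x-y|+d_X(p,p').
\]
If $|p-p'|\le R/6$, use~\eqref{eq_half} and $|p-p'|\le|x-y|+2\sigma T\le1.06|x-y|$. If $T\ge12R$, use $|p-p'|\le2R+6\le0.6|x-y|$.

In the last case, $|p-p'|>R/6$ and $T<12R$, we use that the arcs start outwards. The first component of $x$ is within $4t/D$ of $p+\sigma\hat t\,p/R$, where $\hat t=t(\ell-t)/\ell\ge t/2$, and similarly for $y$. The unit vector $\nu$ along $p-p'$ satisfies $p\cdot\nu\ge R/13$ and $-p'\cdot\nu\ge R/13$, since $|p|$ and $|p'|$ are within $3$ of $R$. Hence
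\[
D|x-y|\ge D|p-p'|+(\sigma D/26-4)T>d_X(p,p')+2T .
\]
This completes the proof of~\eqref{eq_strict}.

{\em Step 6}. We replace the arcs by tubes. The arcs meet $S$ almost orthogonally. So each has a locally $2$-bi-Lipschitz tubular chart in which it is a segment joining two parallel discs of $S$ orthogonally. In this chart replace the segment by a round cylinder of radius $w$. Join it to each disc by the $w$-scaled copy of one fixed smooth neck.

The resulting surfaces $M_w$ converge to $X$ as $w\to0$, and they coincide with $S$ in fixed balls $B_{\rho_1}(v)$. Their length metrics $d_w$ are smooth Riemannian metrics, because the cones are flat. Paths in $X$ can be approximated in $M_w$, so $\limsup d_w(x_w,y_w)\le d_X(x,y)$ when $x_w\to x$ and $y_w\to y$. By scale invariance of the neck, there are an absolute constant $D_1$ and an $r_0>0$ independent of $w$ such that
\begin{equation}\label{eq_loc}
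d_w(x,y)\le D_1|x-y|\quad\text{if }|x-y|\le r_0 .
\end{equation}
We take $D_0\ge D_1$.

For each principal arc, consider the shortest paths in $M_w$ from $v$ to $-v$ that meet the middle circle of its tube. By Step~4 and lower semicontinuity of length, they converge to its principal path, and their length tends to $L$. Fix a vector field, supported near the midpoint of the arc, whose flow changes the length of the arc at a nonzero rate. By the intermediate value theorem, flowing the tube for a time $o(1)$ makes that shortest length exactly $L$. These adjustments do not interfere with each other, and they preserve the properties above (after doubling $D_1$).

By Step~4 again, for small $w$ every shortest path from $v$ to $-v$ meets one of these middle circles. Therefore $d_w(v,-v)=L$, and each principal path is a limit of minimizing geodesics of length $L$. Using these geodesics in place of the principal paths, we get~\eqref{eq_var} for $d_w$ whenever $|\xi|,|\zeta|\le\rho_1/5$.

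Suppose that $d_w(x_w,y_w)>D|x_w-y_w|$ along a sequence $w\to0$. By~\eqref{eq_strict}, a limit point $(x,y)$ of these pairs has $x=y$ or $y=-x\in V$. The first case contradicts~\eqref{eq_loc}. The second contradicts~\eqref{eq_near} and~\eqref{eq_var} for $d_w$. So $M:=M_w$ is as required for small $w$.
\end{proof}

\appendix

\section{An auxiliary lemma on metrics of bounded geometry}

The following uniform form of Nash's theorem is essentially known, see~\cite[\S\S11--13]{Petrunin}. We derive it, using Nash's reduction to charts, from two facts about a closed manifold. First, every smooth metric is induced by a smooth embedding~\cite{Nash}. Second, let $W_0$ be a smooth free map, i.e.\ one with linearly independent first and second derivatives. Then every smooth metric sufficiently $C^{2,1/2}$-close to $W_0^*e$ is induced by a smooth map within distance $1$ of $W_0$ in $C^2$~\cite{Gunther}.

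\begin{lemma}\label{lm_nash}
Let a closed $m$-manifold $(M,h)$ have $\Lambda$-bounded geometry at scale $\tau$. Then there is a smooth isometric immersion $T\colon(M,h)\to\R^q$ with $|T|\le\Lambda'\tau$ and $\curv T\le\Lambda'/\tau$, where $q$ and $\Lambda'$ depend only on $m$ and $\Lambda$. If $q$ is allowed to depend on $(M,h)$ and $\tau$, one may also require
\[
|T(x)-T(y)|\ge\big(d_h(x,y)\wedge\tau\big)/\Lambda' .
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. All bounds below depend only on $m$ and $\Lambda$. The transition maps between the coordinate balls are isometries of $C^3$-bounded metrics, so they are bounded in $C^4$. Choose charts $x_i$ whose balls of radius $1/4$ cover $M$, each chart meeting boundedly many others. Let $\chi_i$ be cutoffs equal to $1$ on these balls and supported in the balls of radius $1/2$. Put
\[
\varphi_i:=\chi_i\Big/\Big(\sum_j\chi_j^2\Big)^{1/2},\qquad h':=h-\ell^2\sum_id\varphi_i^2,
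\]
with a constant $\ell>0$ so small that $h'\ge h/2$.

The restrictions of $h'$ to the balls of radius $1/2$ extend to smooth metrics on $S^m$ that lie in a fixed uniformly positive, $C^3$-bounded family. Fix a free map $W_0$ of $S^m$ such that $2W_0^*e$ is below all metrics of this family. Take a sufficiently fine finite $C^{2,1/2}$-net $\{h_j\}$ in the family, and realize each $h_j-W_0^*e$ by Nash's theorem. Adding a perturbation of $W_0$ as a direct summand, we realize every member of the family with bounded dimension and $C^2$ norm. Composing with a Clifford torus gives isometric immersions $W_i$ of the balls, with the metric $h'$, into a sphere of radius $\ell$.

The map $T:=(\varphi_iW_i)_i$ has $|T|=\ell$ and bounded curvature, and
\[
T^*e=h'+\ell^2\sum_id\varphi_i^2=h.
\]
Disjoint charts may share target coordinates, which bounds $q$.

For the last assertion, the map $\Psi:=(\chi_i,\chi_ix_i)_i$ satisfies $|\Psi(x)-\Psi(y)|\ge(d_h(x,y)\wedge1)/\Lambda'$. Subtract also $\ell^2\Psi^*e$ in the definition of $h'$, and use $T\oplus\ell\Psi$.
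\end{proof}

\end{document}
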